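# Rate-optimal and parsimonious normal mixture density estimates on the line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the kernel and mixture procedure of Priebe and Marchette (2000). The resulting finite normal mixture estimate needs no tuning, is strongly consistent for every square-integrable density on the line, and recovers the complexity and parameters of a finite mixture. It also attains the minimax rate $n^{-2s/(2s+1)}$, adaptively and with no logarithmic factor, in integrated squared error and squared $L^1$ error. This holds for bounded densities of Besov smoothness $B^s_{\tau,\infty}$, $s>\max(0,1/\tau-1/2)$, whose local Besov norms decay polynomially in the tails. The expected number of components is $O(n^{1/(2s+1)})$, the smallest order compatible with the rate. A variant attains the same two bounds in Hellinger loss when the smoothness and decay conditions are placed on the square root of the density.

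*Keywords:* Mixture model; Kernel estimator; Adaptive estimation; Besov space

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f_0$ on $\mathbb R$. A mixture estimate of $f_0$ is useful to the extent that it is both accurate and small. In this article we ask whether one data-driven mixture can be as accurate as the best nonparametric estimator, use no more components than that accuracy demands, and still identify $f_0$ when it is a finite mixture.

The starting point is the alternating kernel and mixture (AKM) estimator of Priebe and Marchette (2000). Their Theorem 1 states almost sure convergence in integrated squared error (ISE) for continuous densities. Their Theorem 2 states convergence of the estimated complexity and parameters for finite normal mixtures whose variances obey prescribed bounds. Neither gives a rate.

### 1.1. Finite mixture models

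Let $\mathcal F_m$ be the set of densities $\sum_{t=1}^m\pi_t\varphi(x;\mu_t,\sigma_t^2)$, where $\varphi$ is the normal density and the weights $\pi_t\ge0$ sum to one. We place no bounds on the means or variances. Consistent estimation of the complexity has been studied by Keribin (2000), James et al. (2001) and Gassiat and van Handel (2013), among others.

For a density of smoothness $s$, the rates known to us for normal mixture estimators exceed the minimax rate by a power of $\log n$. Kruijer et al. (2010) and Shen et al. (2013) obtain such rates for Bayesian procedures. The closest frequentist result is that of Maugis-Rabusseau and Michel (2013). For positive densities with a locally Hölder logarithm and Gaussian tails, they bound the squared Hellinger risk of penalized maximum likelihood by $(\log n)^{5s/(2s+1)}n^{-2s/(2s+1)}$, and they suspect that the logarithm can be removed. In ISE, Nguyen et al. (2025) obtain $(\sqrt{\log n}/n)^{2s/(2s+1)}$ for known Sobolev smoothness $s\le1$. They need no tail condition, and use about $n/\sqrt{\log n}$ components.

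One source of the logarithms is approximation theory. Hangelbroek and Ron (2010) proved that linear combinations of $m$ Gaussians approximate at the rate $m^{-s}$, but their coefficients take both signs. The constructions with nonnegative weights in the work above lose at least a logarithmic factor.

### 1.2. Kernel estimators

When smoothness varies with location, a single bandwidth is not enough. Over Besov balls $B^s_{\tau,\infty}$ with $1\le\tau<2$ and $s>1/\tau$, no linear estimator attains the minimax ISE rate (Donoho et al., 1996). Thresholding with level-dependent thresholds does attain it (Delyon and Juditsky, 1996). Our nonparametric estimate is a projection kernel estimator whose kernel is built from thresholded expansions. It is an instance of linear aggregation (Rigollet and Tsybakov, 2007).

### 1.3. Minimum distance estimators

To control the $L^1$ error we compare a mixture with the empirical measure on unions of intervals. This device descends from Yatracos (1985); see Devroye and Lugosi (2001), Biau and Devroye (2005) and Chan et al. (2014). It suits normal mixtures because two of them cross only a few times (Kalai et al., 2010).

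### 1.4. Penalized kernel and mixture estimators

We keep the AKM idea of fitting mixtures of increasing complexity to a locally smoothed kernel estimate. We change the kernel estimate, add the minimum distance term, and replace the stopping rule by a penalty. Our theorems concern this penalized kernel and mixture (PKM) algorithm, not the original one.

A mixture with arbitrarily many components can imitate any density estimate. The substance of the results is therefore that the optimal risk and the optimal number of components are reached together. The main new ingredient is an approximation theorem with nonnegative weights and no logarithmic loss.

Section 2 gives the algorithm and its properties. Section 3 gives the approximation theorem, matching lower bounds and examples, and Section 4 discusses limitations. Proofs are in the appendix.

## 2. PKM algorithm

Let $n\ge2$, $\ell=\lfloor\log_2n\rfloor$ and $n_1=\lfloor n/2\rfloor$. Write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$.

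*The kernel estimate.* For $r\ge1$ and $j\ge0$, let $\Pi^r_j$ be the orthogonal projection onto functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-j}$. Put $D_0^r=\Pi_0^r$ and $D^r_j=\Pi^r_j-\Pi^r_{j-1}$. Fix an orthonormal basis $\{\psi^r_{jk}\}_k$ of the range of $D_j^r$, with $r$ members supported in each dyadic interval of length $\min(1,2^{1-j})$ (Alpert, 1993). Let $\hat b^r_{jk}=n_1^{-1}\sum_{i\le n_1}\psi^r_{jk}(X_i)$.

Let $\mathcal S$ be the span of the functions $x^i1_{[k,k+1)}(x)$, for integers $0\le i<\ell$ and $-\ell\le k<\ell$, together with the functions
$$\sum_k\hat b^r_{jk}\,1\{|\hat b^r_{jk}|>t\}\,\psi^r_{jk},\qquad 1\le r\le\ell,\quad 0\le j\le\ell,\quad t\in\{0\}\cup\{2^in^{-1/2}:0\le i\le\ell\}.$$
With $e_1,\dots,e_M$ an orthonormal basis of $\mathcal S$, define
$$\hat g(x)=\frac1{n-n_1}\sum_{i>n_1}\sum_{\nu=1}^Me_\nu(x)e_\nu(X_i).$$

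*The criterion.* For a signed measure $\nu$, let $\|\nu\|_{(j)}$ be the supremum of $|\nu(A)|$ over unions $A$ of at most $2j$ intervals. We identify a density with its measure and write $\mathbb P_n$ for the empirical measure. Put
$$\lambda_j=E\|\mathbb P_n-f_0\|_{(j)}+\sqrt{(j+\log n)/n}.$$
By the quantile transformation, $\lambda_j$ does not depend on $f_0$. Define
$$T_m(g)=\sup_{j\ge m}\big(\|\mathbb P_n-g\|_{(j)}-\lambda_j\big)_+,\qquad c_n(m)=\frac{m+\ell^8\sqrt m}{n},$$
$$\Gamma(m,g)=\|g-\hat g\|_2^2+T_m(g)^2+c_n(m).$$

```
Algorithm PKM(X)
    compute the kernel estimate ĝ
    m ← 1;  best ← ∞
    While c_n(m) < best
        choose f^m in F_m with Γ(m, f^m) ≤ inf Γ(m, ·) + 1/n
        If Γ(m, f^m) < best
            best ← Γ(m, f^m);  m̂ ← m;  f̂ ← f^m
        EndIf
        m ← m + 1
    EndWhile
    Return (m̂, f̂)
EndAlgorithm
```

For measurability, take the first admissible $f^m$ in a fixed list of the mixtures with rational parameters. The loop ends because $c_n(m)$ increases to infinity. Its output $(\hat m_n,\hat f_n)$ satisfies
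$$\Gamma(\hat m_n,\hat f_n)\le\Gamma(m,g)+1/n\qquad\text{for all }m\ge1,\ g\in\mathcal F_m.\tag{1}$$

*Smoothness classes.* Let $s,a>0$, $0<\tau\le\infty$ and $L\ge2$. For $u$ on $[0,1]$ put
$$\|u\|_{s,\tau}=\|u\|_\tau+\sup_{0<t\le1}t^{-s}\omega_r(u,t)_\tau,\qquad r=\lfloor s\rfloor+1,$$
where $\omega_r$ is the $r$th modulus of smoothness in $L^\tau[0,1]$. This is the usual quasi-norm of $B^s_{\tau,\infty}$.

Cut the line at $0,\pm1,\pm2,\pm4,\dots$ into *cells*. For a cell $U=[x_U,x_U+|U|)$ let $f_U(y)=|U|f(x_U+|U|y)$, $0\le y<1$. We use three classes of densities:

- $\mathcal B$: those with $\|f_U\|_{s,\tau}\le L|U|^{-a}$ for every cell $U$;
- $\mathcal B_\infty$: the members of $\mathcal B$ bounded by $L$;
- $\mathcal H$: those with $\|\sqrt{f_U}\|_{s,\tau}\le L|U|^{-a}$ for every cell $U$.

The exponent $a$ may be arbitrarily small, and the densities may vanish. Constants $C$ below may depend on $s,\tau,a,L$. The estimators do not.

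**Theorem 1.** *(a) If $f_0\in L^2$, then $\|\hat f_n-f_0\|_2+\|\hat f_n-f_0\|_1\to0$ a.s.*

*(b) If $s>1/\tau-1/2$, then for all $n\ge2$,*
$$\sup_{f_0\in\mathcal B_\infty}E\big[\|\hat f_n-f_0\|_2^2+\|\hat f_n-f_0\|_1^2\big]\le Cn^{-2s/(2s+1)},\qquad\sup_{f_0\in\mathcal B_\infty}E\,\hat m_n\le Cn^{1/(2s+1)}.$$

**Theorem 2.** *Let $f_0$ be a normal mixture with exactly $m_0$ distinct components of positive weight, and parameter vector $\theta_0$. Then almost surely $\hat m_n=m_0$ for all large $n$. After relabelling, $\hat\theta_n\to\theta_0$ a.s. and $\hat\theta_n-\theta_0=O_P(n^{-1/2})$, and $\|\hat f_n-f_0\|_2^2=O_P(n^{-1})$. If instead $f_0\in L^2$ is not a finite normal mixture, then $\hat m_n\to\infty$ a.s.*

The condition in Theorem 1(a) is necessary, since the ISE of any mixture is infinite when $f_0\notin L^2$. Conclusions like those of Theorem 2 are known for other estimators. Here they hold for the same estimator as Theorem 1(b).

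Changing the criterion adapts the procedure to other losses and to unbounded densities.

**Theorem 3.** *(a) Omit the term $\|g-\hat g\|_2^2$ from $\Gamma$. Then $\|\hat f_n-f_0\|_1\to0$ a.s. for every density $f_0$, and the almost sure conclusions of Theorem 2 hold without assuming $f_0\in L^2$. If $s>1/\tau-1$, then*
$$\sup_{f_0\in\mathcal B}E\big[\|\hat f_n-f_0\|_1^2+\hat m_n/n\big]\le Cn^{-2s/(2s+1)}.$$

*(b) Replace $\Gamma(m,g)$ by $d_H^2(g,\tilde g)+c_n(m)$, where $\tilde g$ is the piecewise polynomial estimator of Birgé (2006) specified in the appendix. If $s>1/\tau-1/2$, then*
$$\sup_{f_0\in\mathcal H}E\big[d_H^2(\hat f_n,f_0)+\hat m_n/n\big]\le Cn^{-2s/(2s+1)}.$$

## 3. Approximation results and examples

### 3.1. Approximation by normal mixtures

**Theorem 4.** *(a) Let $1\le p<\infty$ and $s>1/\tau-1/p$. For every $f\in\mathcal B$ and $m\ge1$ there is $g\in\mathcal F_m$ with*
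$$\|f-g\|_1+\|f-g\|_p\le Cm^{-s},$$
*where $C$ may also depend on $p$.*

*(b) Let $s>1/\tau-1/2$. For every $f\in\mathcal H$ and $m\ge1$ there is $g\in\mathcal F_m$ with $d_H(f,g)\le Cm^{-s}$.*

The proof starts from a sparse dyadic expansion, chosen as in Birgé and Massart (2000). As in Hangelbroek and Ron (2010), it then shares a budget of Gaussians among simple pieces.

The new step is the choice of pieces. The terms of the expansion have both signs, so we replace them by the increments of an increasing sequence of lower envelopes. These increments are nonnegative, and are on average about as small as the terms they replace. Only the few large ones need high relative accuracy, which is why no logarithm appears.

### 3.2. Lower bounds

All three classes contain the usual small Hölder perturbations of the uniform density. By Assouad's lemma, no estimator of any kind has a squared risk of smaller order than $n^{-2s/(2s+1)}$ in the losses above (Devroye and Lugosi, 2001; Tsybakov, 2009). The number of components cannot be reduced either.

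**Theorem 5.** *Let $(\mathcal C,d)$ be $\mathcal B_\infty$ with the $L^1$ or $L^2$ distance, or $\mathcal H$ with $d_H$. There is $c>0$ such that, for every $m$, some $f\in\mathcal C$ has $d(f,g)\ge cm^{-s}$ for all $g\in\mathcal F_m$.*

*Consequently, any estimator $\tilde f\in\mathcal F_{\tilde m}$ with $\sup_{\mathcal C}E\,d^2(\tilde f,f_0)\le Bn^{-2s/(2s+1)}$ has $\sup_{\mathcal C}E\,\tilde m\ge c_Bn^{1/(2s+1)}$, where $c_B>0$ does not depend on $n$.*

### 3.3. Examples

In each example $L$ is taken large enough.

*Heavy tails.* If $|f^{(i)}(x)|\le C_i(1+|x|)^{-1-a-i}$ for all $i\ge0$, then $f\in\mathcal B_\infty$ for every $s$, with $\tau=\infty$. This covers the Cauchy density and the lognormal target studied by Priebe and Marchette.

*Jumps and zeros.* Densities on $[0,1]$ with total variation at most a given constant lie in $\mathcal B_\infty$ with $s=\tau=1$. PKM has mean ISE $O(n^{-2/3})$ over this set and uses $O(n^{1/3})$ components on average.

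*Log-Hölder densities.* In the classes of Maugis-Rabusseau and Michel (2013), the derivatives of $\log f$ and its local Hölder constants grow at most polynomially, while $f$ has Gaussian tails. The Hölder norm of $\sqrt{f_U}$ therefore decays faster than any power of $|U|$, and these classes lie in $\mathcal H$ with $\tau=\infty$. Theorem 3(b) removes their factor $(\log n)^{5s/(2s+1)}$, for a different mixture estimator.

## 4. Discussion and conclusions

On the classes considered, insisting that a density estimate be a normal mixture with few components costs only a constant factor in risk. In ISE and $L^1$, the same estimate also recognizes a finite mixture.

The results have limits. They are univariate, and the boundary case $s=1/\tau-1/p$ is not covered. For the Hellinger variant we prove only the bounds on risk and size. Like AKM, the algorithm calls for the global solution of a nonconvex problem, and we claim no bound on running time. The power $\ell^8$ in the penalty is convenient for the proofs and has not been calibrated for practical sample sizes.

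## Appendix

Let $\mathcal G_m$ be the set of nonnegative combinations of at most $m$ normal densities, with $\mathcal G_0=\{0\}$. It is invariant under affine changes of variable, and $\mathcal G_m\cdot\mathcal G_{m'}\subset\mathcal G_{mm'}$. Write $\|e\|_{1,p}=\|e\|_1+\|e\|_p$.

Let $\mathcal I_j$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-j}$. We omit the superscript $r=\lfloor s\rfloor+1$, and use freely the equivalence of all $L^q$ quasi-norms on polynomials of bounded degree. Since $\|u\|_{s,\tau}$ is nondecreasing in $\tau$, we may assume $\tau\le p$ when working in $L^p$.

**Lemma A.1.** *If $u\in L^1[0,1]$, $\|u\|_{s,\tau}\le1$ and $s>1/\tau-1$, then $\|D_ju\|_\tau\le C2^{-js}$ for all $j\ge0$.*

**Proof.** By Whitney's theorem (DeVore and Lorentz, 1993, Chapter 12), there are piecewise polynomials $v_l$ of degree less than $r$ on $\mathcal I_l$ with $\|u-v_l\|_\tau\le C\omega_r(u,2^{-l})_\tau$. Put $w_0=v_0$, $w_l=v_l-v_{l-1}$ and $\alpha=(1/\tau-1)_+<s$. Then $\|w_l\|_\tau\le C2^{-ls}$ and $\|w_l\|_1\le C2^{l\alpha}\|w_l\|_\tau$, so $u=\sum w_l$ in $L^1$.

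For $l<j$ we have $D_jw_l=0$. For $l\ge j$ we have $\|D_jw_l\|_\tau\le C2^{(l-j)\alpha}\|w_l\|_\tau$. When $\tau\ge1$ this is the boundedness of the projections. When $\tau<1$ it follows from
$$\sup_I|\Pi_jw_l|\le C2^j\|w_l\|_{L^1(I)}\le C2^j2^{l\alpha}\|w_l\|_{L^\tau(I)},\qquad I\in\mathcal I_j,$$
and the same bound for $\Pi_{j-1}$. Sum over $l$. □

We next record the properties of the kernel estimate.

**Proposition A.1.** *(a) If $f_0\in L^2$, then $\|\hat g-f_0\|_2\to0$ a.s.*

*(b) If $f_0$ is a finite normal mixture, then $\|\hat g-f_0\|_2^2=O(\ell^7/n)$ a.s., and $\langle\hat g-f_0,\psi\rangle=O_P(n^{-1/2})$ for each fixed $\psi\in L^2$.*

*(c) If $s>1/\tau-1/2$, then $\sup_{\mathcal B_\infty}E\|\hat g-f_0\|_2^2\le Cn^{-2s/(2s+1)}$.*

**Proof.** Condition on the first $n_1$ observations, and let $\Pi_{\mathcal S}$ be the projection onto $\mathcal S$. Then
$$\|\hat g-f_0\|_2^2=\|f_0-\Pi_{\mathcal S}f_0\|_2^2+\sum_{\nu\le M}\zeta_\nu^2,$$
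where $\zeta_\nu$ is the centred average of $e_\nu$ over the remaining observations, and $M\le C\ell^3$.

Members of $\mathcal S$ have degree less than $\ell$ on dyadic intervals of length $2^{-\ell}$. Expansion in Legendre polynomials thus gives $\|e_\nu\|_\infty\le\ell\sqrt n$. Hence $\int e_\nu^2f_0\le v:=\min(\|f_0\|_\infty,\ell\sqrt n\|f_0\|_2)$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$\sum_\nu\zeta_\nu^2\le C\ell^3(v\ell+\ell^4)/n.$$
The nonrandom parts of $\mathcal S$ increase to a dense subspace of $L^2$. This proves (a).

For a finite mixture, Fourier inversion gives $\|f_0^{(\ell)}\|_\infty\le C^\ell\sqrt{\ell!}$. Taylor expansion on unit intervals and the Gaussian tails then give $\|f_0-\Pi_{\mathcal S}f_0\|_2=o(1/n)$. Also, $\langle\hat g-\Pi_{\mathcal S}f_0,\psi\rangle$ is conditionally centred with variance at most $\|f_0\|_\infty\|\psi\|_2^2/(n-n_1)$. This proves (b).

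For (c), take $\tau\le2$. We may assume $\ell\ge r$, as the risk is bounded for the finitely many other $n$. Since $E\sum\zeta_\nu^2\le C\ell^3/n$, it suffices to exhibit a member of $\mathcal S$ with the stated risk.

Let $b_{jk}=\langle f_0,\psi_{jk}\rangle$ and $\xi_{jk}=\hat b_{jk}-b_{jk}$. Rescaling Lemma A.1 gives, for $j\ge1$,
$$\|D_jf_0\|_{L^\tau(U)}\le C|U|^{1/\tau-1-s-a}2^{-js}.$$
Summing $\tau$th powers over the cells yields
$$\sum_k|b_{jk}|^\tau\le C2^{-j\gamma\tau},\qquad\gamma=s+1/2-1/\tau>0.$$
We have $\sum_k\psi_{jk}^2\le C2^j$ pointwise and $E\psi_{jk}^2(X_1)\le L$. Rosenthal's inequality therefore gives, for $q\ge2$ and $j\le\ell$,
$$\sum_kE|\xi_{jk}|^q\le C_q2^jn^{-q/2}.$$

Let $2^K\le n^{1/(2s+1)}<2^{K+1}$. At levels $j\le K$ use threshold $0$, at total cost $C2^K/n$. At levels $K<j\le\ell$ use $t_j=n^{-1/2}2^{\lfloor\eta(j-K)\rfloor}$, where $0<\eta<\min(1,\gamma\tau/2)$. Separating the cases $|\xi|\le t/2$ and $|\xi|>t/2$ shows that
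$$\big|\hat b1\{|\hat b|>t\}-b\big|^2\le9\min(b^2,t^2)+9\xi^21\{|\xi|>t/2\}.$$
Level $j$ therefore costs at most
$$C\big(t_j^{2-\tau}2^{-j\gamma\tau}+t_j^{2-q}2^jn^{-q/2}\big)\le C\,\frac{2^K}n\Big(2^{(2\eta-\gamma\tau)(j-K)}+2^{(1-\eta(q-2))(j-K)}\Big).$$
For $q>2+1/\eta$ these terms sum to $C2^K/n$.

Finally $|b_{jk}|\le C2^{-j/2}$, so $\sum_kb_{jk}^2\le C2^{-js\tau}$. The omitted levels $j>\ell$ cost $Cn^{-s\tau}$. The hypothesis on $s$ is exactly $s\tau>2s/(2s+1)$. □

The proof of Theorem 4 begins with a single nonnegative piece.

**Lemma A.2.** *Fix $1\le p<\infty$, $A,\beta>0$ and an integer $\nu$. Let $q\ge0$ vanish off $[0,1]$ and consist there of at most $\nu$ polynomial pieces of degree at most $\nu$. For every $N\ge0$ there is $g\in\mathcal G_N$ with*
$$\|(1+|y|)^A(q-g)\|_p\le C(1+N)^{-\beta}\|q\|_\infty,$$
*where $C$ depends only on $p,A,\beta,\nu$.*

**Proof.** Cut each piece at the real parts of its roots, and map a resulting interval onto $[0,1]$. There $q$ is a nonnegative constant times a product of factors $|y-x_0|$ and $|y-x_0|^2+y_0^2$ with $x_0\notin(0,1)$. Each $|y-x_0|$ is a nonnegative combination of $y$ and $1-y$. So $q$ is a nonnegative combination of the functions $y^i(1-y)^{i'}$, $i+i'\le\nu$. Evaluation at $y=1/2$ bounds the coefficients by $2^\nu\|q\|_\infty$. Mapping back to a subinterval increases the weighted norm by at most a factor $2^A$. It therefore suffices to treat $y^i(1-y)^{i'}1_{[0,1]}(y)$.

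For an integer $\kappa\ge2$, put $\phi(z)=e^{-\kappa^2(z-1)^2}$, $h=\kappa^{-2}$ and $\sigma_l=2e^{-lh}$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(1/2,2)$ and equal to one on $[3/4,5/4]$. Let $\Psi(t)=e^{-it}(\phi\chi)(e^t)$, where $i$ is the integer exponent above, and let $m_\Psi=\int\Psi\ge c/\kappa$. Define
$$H_i(y)=\frac h{m_\Psi}\sum_{l=0}^{\kappa^3}\sigma_l^i\,\phi(y/\sigma_l)\in\mathcal G_{\kappa^3+1}.$$

Split $\phi=\phi\chi+\phi(1-\chi)$. We have $\phi(1-\chi)(z)\le Ce^{-\kappa^2/32}(1+|z|)^{-A-2}$ and $\sigma_l\le2$. So the second part contributes at most $C\kappa^2e^{-\kappa^2/32}(1+|y|)^{-A-2}$ to $H_i(y)$.

The first part vanishes for $y\notin(0,4)$. On $(0,4)$ it equals
$$y^i\,\frac h{m_\Psi}\sum_{l=0}^{\kappa^3}\Psi(\log(y/2)+lh).$$
For $4e^{-\kappa}\le y\le1$ the sum is unchanged if extended to all $l\in\mathbb Z$, and for other $y$ it can only increase. By Poisson summation, for every $k\ge2$,
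$$\Big|h\sum_{l\in\mathbb Z}\Psi(t+lh)-m_\Psi\Big|\le C_kh^k\|\Psi^{(k)}\|_1\le C_k\kappa^{-k}.$$

Thus $0\le H_i\le C$ everywhere, $|H_i(y)-y^i|\le C_k\kappa^{1-k}$ on $[4e^{-\kappa},1]$, and $H_i(y)\le C_k\kappa^{1-k}(1+|y|)^{-A-2}$ for $y\le0$. The product $H_i(y)H_{i'}(1-y)$ has at most $(\kappa^3+1)^2$ components, and its weighted error is at most $C_k(\kappa^{1-k}+e^{-\kappa/p})$. Take $\kappa$ of order $N^{1/6}$ and $k$ large. For bounded $N$ take $g=0$. □

**Proposition A.2.** *Let $u\ge0$ be integrable and vanish off $[0,1)$. Suppose $\|u\|_{s,\tau}\le1$, $1\le p<\infty$ and $s>1/\tau-1/p$. For every $m\ge0$:*

*(a) some $g\in\mathcal G_m$ has $\|u-g\|_{1,p}\le C(1+m)^{-s}$;*

*(b) if $p=2$, some $g\in\mathcal G_m$ has $\|u-\sqrt g\|_2\le C(1+m)^{-s}$;*

*(c) some $v$, piecewise polynomial of degree less than $r$ on a dyadic partition of $[0,1)$ into at most $m+1$ intervals, has $\|u-v\|_p\le C(1+m)^{-s}$.*

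**Proof.** Take $\tau\le p$. Fix $K\ge0$, and put $\varepsilon=2^{-Ks}$ and $\varepsilon_j=\varepsilon2^{-|j-K|}$. We obtain error $C\varepsilon$ with $C2^K$ components or intervals. This suffices, because Step 1 with $K=0$ shows $\|u\|_p\le C$, so that zero serves for bounded $m$.

*Step 1: a sparse expansion.* For $I\in\mathcal I_j$ let $d_I=(D_ju)1_I$ and $c_I=\|d_I\|_\infty$. By Lemma A.1,
$$\sum_{I\in\mathcal I_j}c_I^\tau\le C2^{j(1-s\tau)}.\tag{A.1}$$
Let $\alpha=1/\tau-1/p$, and choose $\delta\in(0,1]$ with $\alpha(1+\delta)<s$. At level $j$ *keep* the $n_j$ intervals with the largest $c_I$, where $n_j=2^j$ for $j\le K$ and $n_j=\lfloor2^{K-\delta(j-K)}\rfloor$ for $j>K$. No level beyond $K(1+1/\delta)$ is used. Let $v$ be the sum of the kept $d_I$.

A discarded interval has $c_I^\tau\le C2^{j(1-s\tau)}/(n_j+1)$. With (A.1), the discarded part of level $j>K$ therefore has $L^p$ norm at most
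$$C2^{-j(s-\alpha)}(n_j+1)^{-\alpha}\le C\varepsilon2^{-(j-K)(s-\alpha-\alpha\delta)}.$$
Hence $\|u-v_+\|_p\le\|u-v\|_p\le C\varepsilon$.

*Step 2: the size of the remainders.* For $I\in\mathcal I_j$, let $V_I$ be the polynomial on $I$ obtained by summing the kept $d_J$ with $J\supseteq I$. Let
$$W_I=\sum_{l>j}\max\{c_J:J\in\mathcal I_l\text{ kept},\ J\subset I\},$$
an empty maximum being zero. Then $|v-V_I|\le W_I$ on $I$. We claim that for some $\theta_0>0$ and all $0\le\theta\le\theta_0$,
$$\sum_{I\in\mathcal I_j:\,W_I>0}(W_I/\varepsilon_j)^\theta\le C2^K2^{-\delta|j-K|/4}.\tag{A.2}$$

Take $\theta_0\le\min(1,\tau)$. Then $x\mapsto x^\theta$ is subadditive, so each $l>j$ can be treated separately. Put $z=\max(|j-K|,|l-K|)$. At most $\min(2^j,n_l)\le2^{K-\delta z}$ of the level $l$ maxima are nonzero, and they come from distinct $J$. By Hölder's inequality and (A.1), their contribution is at most
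$$C\varepsilon_j^{-\theta}\,2^{(K-\delta z)(1-\theta/\tau)}\,2^{l\theta(1/\tau-s)}\le C2^K2^{-z\{\delta-\theta(\delta/\tau+|1/\tau-s|+1)\}}.$$
For small $\theta_0$ this is at most $C2^K2^{-\delta z/2}$. Summing over $l$ gives (A.2).

The case $\theta=0$ shows that at most $C2^K$ intervals have $W_I>0$. Bisecting these gives a partition on which $v$ is piecewise polynomial. This proves (c).

*Step 3: nonnegative layers.* Define the lower envelope $E_I=(V_I-W_I)_+$ on $I$. Let $I'$ be a half of $I$, and let $c'=c_{I'}$ if $I'$ is kept and $c'=0$ otherwise. Then $|V_{I'}-V_I|\le c'$ on $I'$, and $W_{I'}+c'\le W_I$. Consequently, on $I'$,
$$0\le E_I\le E_{I'}\le v_+,\qquad E_{I'}-E_I\le2W_I.$$

Let $k=1$ for part (a) and $k=2$ for part (b). Define $q_I=E_{I'}^k-E_I^k$ on each half $I'$ of $I$, and $q_I=0$ off $I$. Since $E_I=v_+$ once $W_I=0$, the sum telescopes:
$$v_+^k=E_{[0,1)}^k+\sum_{I:\,W_I>0}q_I,\qquad0\le q_I\le4W_IM_I^{k-1},\qquad M_I=\sup_Iv_+.\tag{A.3}$$
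Each term has a bounded number of polynomial pieces of bounded degree, and $E_{[0,1)}\le C$.

*Step 4: local comparability, needed only for $k=2$.* Let $y_I$ be the increasing affine map taking $I$ onto $[0,1)$, and set $v=0$ off $[0,1)$. We construct numbers $R_I\ge1$ and constants $A_0\ge0$, $0<\theta_1\le\theta_0$ such that, for all $x\in\mathbb R$ and all $j$,
$$\Big(\frac{M_I}{v_+(x)+\varepsilon}\Big)^{k-1}\le CR_I(1+|y_I(x)|)^{A_0},\qquad\sum_{I\in\mathcal I_j:\,W_I>0}R_I^{\theta_1}\le C2^K.\tag{A.4}$$
For $k=1$ take $R_I=1$, $A_0=0$ and $\theta_1=\theta_0$.

For $k=2$, consider the heights $t=2^i\varepsilon\le\sup v$, $i\ge0$. By (A.1), these satisfy $2^i\le C2^{C_1K}$ with $C_1=s+(1+1/\delta)/\tau$. Given $i$, start from $[0,1)$ and keep bisecting any interval with $W_I>t/4$. By (A.2) there are at most $C2^{K-i\theta_0}$ bisections.

Let $Z_i$ consist of the endpoints of the final intervals $Q$, and the points of $Q$ where a nonconstant $V_Q$ equals $3t/2$. Then $\#Z_i\le C(1+2^{K-i\theta_0})$. Because $|v-V_Q|\le t/4$ on $Q$, the set $Z_i$ meets the closed interval between any two points $x,x'$ with $v(x)\le t$ and $v(x')\ge2t$.

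Put $\theta_1=\min(\theta_0/2,1/C_1)$ and $A_0=2/\theta_1$, and define
$$R_I=\max\Big\{1,\ \max_i\max_{z\in Z_i}2^i(1+|y_I(z)|)^{-A_0}\Big\}.$$
The first inequality in (A.4) is clear if $M_I\le8(v_+(x)+\varepsilon)$. Otherwise choose $t=2^i\varepsilon$ with $2t<M_I\le4t$. Then $v(x)\le t$, so some $z\in Z_i$ lies between $x$ and a point of $I$. Thus $1+|y_I(z)|\le2(1+|y_I(x)|)$, and
$$M_I\le4\cdot2^i\varepsilon\le CR_I(1+|y_I(x)|)^{A_0}\varepsilon.$$
For the second inequality, use
$$\sum_{I\in\mathcal I_j}(1+|y_I(z)|)^{-2}\le C\qquad(z\in\mathbb R).\tag{A.5}$$
With (A.2) at $\theta=0$, this bounds the sum by $C2^K+C\sum_i2^{i\theta_1}(1+2^{K-i\theta_0})\le C2^K$.

*Step 5: the budget.* Let $\beta=\max(2/\theta_1,2s)$. Give $I\in\mathcal I_j$ the budget $N_I=\lfloor(R_IW_I/\varepsilon_j)^{1/\beta}\rfloor$. The Cauchy–Schwarz inequality, (A.2) and (A.4) give
$$\sum_{I\in\mathcal I_j}N_I\le C2^K2^{-\delta|j-K|/8}.$$
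The total budget is thus at most $C2^K$.

Apply Lemma A.2 to $q_I$ in the variable $y_I$, with $A=A_0+2$, to obtain $g_I\in\mathcal G_{N_I}$. By (A.3) and (A.4), the function $e_I=(q_I-g_I)/(v_++\varepsilon)^{k-1}$ satisfies
$$\|(1+|y_I|)^2e_I\|_p\le C\varepsilon_j2^{-j/p}.$$
Hölder's inequality gives $\|e_I\|_1\le C\varepsilon_j2^{-j}$. Together with (A.5), it also gives
$$\Big|\sum_{I\in\mathcal I_j}e_I\Big|^p\le C\sum_{I\in\mathcal I_j}(1+|y_I|)^{2p}|e_I|^p.$$
Hence $\|\sum_{I\in\mathcal I_j}e_I\|_{1,p}\le C\varepsilon_j$, and $\sum_j\varepsilon_j\le3\varepsilon$.

Approximate the first term of (A.3) with $2^K$ further components. Its error in $\|\cdot\|_{1,p}$ is at most $C2^{-K\beta}\le C\varepsilon^2$. Adding all the approximants gives a nonnegative combination $g$ of at most $C2^K$ normal densities with
$$\|\rho\|_{1,p}\le C\varepsilon,\qquad\rho=|v_+^k-g|/(v_++\varepsilon)^{k-1}.$$

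For $k=1$, this and Step 1 prove (a). For $k=2$, we have
$$(\sqrt g-v_+)^2\le\min\big(|g-v_+^2|,\ |g-v_+^2|^2/v_+^2\big).$$
The right side is at most $4\rho^2$ where $v_+\ge\varepsilon$, and at most $2\varepsilon\rho$ elsewhere. Integration proves (b). □

**Proof of Theorem 4.** Let $\eta=a/(2s)$, $c^{-1}=\sum_U|U|^{-\eta}$ and $m_U=\lfloor cm|U|^{-\eta}\rfloor$, so that $\sum m_U\le m$. Apply Proposition A.2, with budget $m_U$, to $f_U$ in case (a) and to $\sqrt{f_U}$ in case (b).

Mapping back to $U$ preserves $L^1$ and Hellinger distances, and does not increase $L^p$ distances since $|U|\ge1$. The error for $f1_U$ is therefore at most
$$C|U|^{-a}(1+m_U)^{-s}\le C|U|^{-a/2}m^{-s}.$$
Both $\|\cdot\|_{1,p}$ and $d_H^2$ are subadditive over sums. Adding the cells gives $g\in\mathcal G_m$ with error at most $Cm^{-s}$.

It follows that $|\int g-1|\le Cm^{-s}$. In case (a) we also have $\|f\|_{1,p}\le C$, by the same argument with all budgets zero. So $g/\int g$ satisfies the stated bound for large $m$. For bounded $m$, take the standard normal density. □

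We need two facts about mixtures. The argument for the first is that of Kalai et al. (2010).

**Lemma A.3.** *(a) A linear combination of $k$ normal densities has at most $2(k-1)$ sign changes. If $g\in\mathcal F_m$ and $c>0$, then $g-c$ has at most $2m$.*

*(b) If $g_n\in\mathcal F_m$ converges in $L^1$ to a density $f$, then $f\in\mathcal F_m$. If $f\notin\mathcal F_{m-1}$, the parameters converge after relabelling.*

**Proof.** (a) Convolution with a normal density does not increase the number of sign changes of a signed measure (Karlin, 1968, Chapter 5). Adding a point mass increases it by at most two. Order the components by decreasing variance. Insert each as a point mass, and then convolve with a centred normal law whose variance is the gap to the next variance, or to zero at the last step. The first point mass creates no sign change. For the second assertion, start from $-c$ times Lebesgue measure.

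(b) Along a subsequence of any subsequence, the weights converge and each component tends vaguely to a normal law, a point mass or zero. The limit $f$ has mass one and no atoms, so components of the last two kinds have limiting weight zero. Identifiability of normal mixtures (Teicher, 1963) completes the proof. □

**Proof of Theorem 1.** Unions of $2j$ intervals have Vapnik–Chervonenkis dimension $4j$, so $E\|\mathbb P_n-f_0\|_{(j)}\le C\sqrt{j/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Hence $\lambda_j^2\le Cc_n(j)$.

Put $Z=T_1(f_0)\le1$. By the bounded differences inequality,
$$P(Z>0)\le\sum_{j\ge1}e^{-2(j+\log n)}\le n^{-2}.$$
Thus almost surely $Z=0$ for all large $n$. Also $T_m(g)\le\|g-f_0\|_1+Z$ for every $m$ and $g$.

Fix $m$ and $g\in\mathcal F_m$, and let $j=\max(m,\hat m_n)$. By Lemma A.3(a), the set $\{\hat f_n>g\}$ is, up to a null set, a union of at most $2j$ intervals. Therefore
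$$\|\hat f_n-g\|_1=2\|\hat f_n-g\|_{(j)}\le2\{T_{\hat m_n}(\hat f_n)+T_m(g)+2\lambda_j\}.$$
By (1), each of $\|\hat f_n-g\|_1^2$, $\|\hat f_n-\hat g\|_2^2$ and $\hat m_n/n$ is now at most $C\,\Gamma(m,g)$. The triangle inequality gives
$$\|\hat f_n-f_0\|_{1,2}^2+\hat m_n/n\le C\big\{\|\hat g-f_0\|_2^2+Z^2+\|g-f_0\|_{1,2}^2+c_n(m)\big\}.\tag{A.6}$$

Finite normal mixtures are dense, in $\|\cdot\|_{1,2}$, among square-integrable densities: convolve with a narrow normal density and discretize. So (a) follows from (A.6) and Proposition A.1(a).

For (b), take $m=\lceil n^{1/(2s+1)}\rceil$, for which $c_n(m)\le Cm/n$. Take $g$ from Theorem 4(a) with $p=2$, and use Proposition A.1(c). □

**Proof of Theorem 2.** Theorem 1(a) and Lemma A.3(b) give $\liminf\hat m_n\ge m_0$ a.s. If $f_0$ is not a finite mixture, they give $\hat m_n\to\infty$ a.s.

Let $f_0$ be a finite mixture. Once $Z=0$, inequality (1) with $g=f_0$ gives
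$$\|\hat f_n-\hat g\|_2^2+c_n(\hat m_n)\le\|f_0-\hat g\|_2^2+c_n(m_0)+1/n.\tag{A.7}$$
The first term on the right is $O(\ell^7/n)$ a.s., whereas $c_n(m_0+1)-c_n(m_0)\ge c\ell^8/n$. So $\hat m_n=m_0$ eventually, and $\hat\theta_n\to\theta_0$ by Lemma A.3(b).

For such $n$, (A.7) rearranges to
$$\|\hat f_n-f_0\|_2^2\le2\langle\hat g-f_0,\hat f_n-f_0\rangle+1/n.$$
Parametrize by the first $m_0-1$ weights, the means and the variances. The map from parameters to $L^2$ is twice continuously differentiable near $\theta_0$. Its partial derivatives there are linearly independent: a sum of polynomials times distinct normal densities vanishes only if every polynomial does, as one sees by comparing decay at $+\infty$.

With $\xi=|\hat\theta_n-\theta_0|$, Taylor expansion and Proposition A.1(b) give
$$c\xi^2\le O_P(n^{-1/2})\,\xi+o_P(1)\,\xi^2+1/n.$$
Hence $\xi=O_P(n^{-1/2})$, and the bound on the ISE follows. □

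**Proof of Theorem 3.** (a) The derivations of (A.6) and (A.7) remain valid with all $L^2$ terms deleted. Finite normal mixtures are $L^1$-dense among all densities, which gives consistency. Theorem 4(a) with $p=1$ gives the rate. Since $c_n(m_0+1)-c_n(m_0)>1/n$, the almost sure part of the proof of Theorem 2 also applies.

(b) We use the following result of Birgé (2006); see also Baraud and Birgé (2014). Consider a countable family of nonzero finite-dimensional subspaces $S\subset L^2$, with weights satisfying $\sum_Se^{-w(S)}\le1$. There is a density estimator $\tilde g$ such that, for every density $f_0$,
$$E\,d_H^2(\tilde g,f_0)\le C\inf_S\Big\{\inf_{v\in S}\|\sqrt{f_0}-v\|_2^2+\frac{\dim S+w(S)}n\Big\},$$
where $C$ is an absolute constant.

Our family is indexed by $k\ge0$, $r\ge1$ and a partition of $[-2^k,2^k)$ into $J$ intervals by repeated bisection. The space $S$ consists of the piecewise polynomials of degree less than $r$ on that partition, extended by zero, and $w(S)=k+r+3J$. There are at most $4^J$ such partitions for each $k$, so the weights are admissible.

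Let $f_0\in\mathcal H$. Apply Proposition A.2(c) to each $\sqrt{f_U}$, with the budgets $m_U$ from the proof of Theorem 4, and use zero where $m_U=0$. The cells with $m_U\ge1$ lie in $[-2^k,2^k)$ for some $k\le C\log(2m)$. This gives a space $S$ within $Cm^{-s}$ of $\sqrt{f_0}$, with $\dim S+w(S)\le Cm$. Hence $E\,d_H^2(\tilde g,f_0)\le C(m^{-2s}+m/n)$.

By (1) for the new criterion, every $g\in\mathcal F_m$ satisfies
$$d_H^2(\hat f_n,f_0)+\hat m_n/n\le C\{d_H^2(\tilde g,f_0)+d_H^2(g,f_0)+c_n(m)\}.$$
Take $m=\lceil n^{1/(2s+1)}\rceil$ and apply Theorem 4(b). □

**Proof of Theorem 5.** Let $N=4m$, and put $w(x)=1+c_0N^{-s}\cos(2\pi Nx)$ on $[0,1)$. The $r$th differences of the cosine with step $h$ are at most $\min(2,2\pi Nh)^r\le C(Nh)^s$. So $w\le2$ and $\|w\|_{s,\tau}\le2$ for small $c_0$.

For $\mathcal B_\infty$ take $f=w$ and $G=g$. For $\mathcal H$ take $f=w^2/\|w\|_2^2$ and $G=\|w\|_2\sqrt g$. By Lemma A.3(a), $G-1$ keeps one sign on at least $N/2$ periods of the cosine. On each of these periods, $\int|G-w|\ge c_0N^{-s}/(\pi N)$. Thus $\int_0^1|G-w|\ge c_0N^{-s}/(2\pi)$, which proves the first assertion for all three distances.

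For the second, let $m=\lfloor(c^2/2B)^{1/(2s)}n^{1/(2s+1)}\rfloor$. If $m\ge1$, then under the corresponding $f$, Markov's inequality gives $P(\tilde m\le m)\le1/2$. Hence $E\,\tilde m\ge(m+1)/2$. This last bound is trivial when $m=0$. □
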